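# Non-stationary limit points of a reweighting scheme for spatially sparse optimization in fractional order Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lentz and Wachsmuth proposed a reweighting scheme for spatially sparse optimization problems with an $L^p$-pseudo-norm, $0<p<1$, in $H^s(\Omega)$, $\Omega\subset\mathbb R^d$. Local solutions satisfy a multiplier identity, whereas only an inequality is known for weak limit points of the scheme. We show that this cannot be improved if $2s\le d$. For all parameters and every smoothing sequence, we construct an admissible non-convex objective and a starting point such that the inequality is strict, by any prescribed factor, at some weak limit point. At this point the auxiliary function is bounded away from zero, and the multiplier contains a singular measure. Conversely, the identity holds if $2s>d$ or if the whole sequence of iterates converges weakly, because the convergence is then strong.

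**AMS classification.** 49M20, 49K30, 35B27

## 1. Introduction

This paper concerns the gap between the necessary optimality condition and the convergence theorem of Lentz and Wachsmuth [14]. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $I=(0,T)$, $U=L^2(I\times\Omega)$, and let $W$ be a Sobolev space of order $s\in(0,1)$ on $\Omega$. For $\alpha,\beta,\gamma>0$ and $p\in(0,1)$, their problem is to minimize
$$\Phi(u,w):=f(u)+\frac\alpha2\|u\|_U^2+\frac\beta2\|w\|_W^2+\gamma\int_\Omega|w|^p\,dx \tag{1.1}$$
over the set
$$K:=\{(u,w)\in U\times W:\ |u(t,x)|\le w(x)\text{ a.e.}\}.$$

By [14, Theorem 4.9], a local solution $(\bar u,\bar w)$ has multipliers $\bar\lambda\in W^*$ and $\bar\mu^1,\bar\mu^2\in U$ with
$$\begin{gathered}f'(\bar u)v+\alpha(\bar u,v)_U+\beta(\bar w,z)_W+\gamma\langle\bar\lambda,z\rangle+(\bar\mu^1,z-v)_U+(\bar\mu^2,z+v)_U=0,\\ \bar\mu^1,\bar\mu^2\le0,\qquad(\bar\mu^1,\bar w-\bar u)_U=(\bar\mu^2,\bar w+\bar u)_U=0\end{gathered}\tag{1.2}$$
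for all $(v,z)\in U\times W$, and
$$\langle\bar\lambda,\bar w\rangle=p\int_\Omega\bar w^p\,dx.\tag{1.3}$$
For weak limit points of the iterative scheme recalled in Section 3, [14, Theorem 5.13] gives (1.2) and only
$$\langle\bar\lambda,\bar w\rangle\ge p\int_\Omega\bar w^p\,dx.\tag{1.4}$$
The difference matters: if (1.4) is strict, then $-(\bar u,\bar w)$ is a feasible descent direction of $\Phi$.

Our results are the following.

- Let $W=H^s(\Omega)$ and $2s\le d$. For all parameters and every smoothing sequence, there are a starting point and an objective $f$ satisfying all assumptions of [14] such that (1.4) is strict at some weak limit point. The ratio of its two sides can be made arbitrarily large (Theorem 5.3).
- If $2s>d$, then every weak limit point satisfies (1.3) (Theorem 3.5).
- For all $d$ and $s$, weak convergence of the whole sequence $(w_k)$ implies its strong convergence, and hence (1.3) (Theorem 3.5).

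The first result covers every $d\ge2$ and the whole range $s<1/2$ that motivates [14]. Its objective is non-convex and depends on the smoothing sequence. The other two results hold for all four spaces $W$ considered in [14].

The idea of the counterexample is as follows. The iterates $w_k$ repeatedly descend almost to zero on a Cantor set $S$ and rise again. During each ascent, they stay close to zero on a thin subset $F\subset S$, because the weights of the scheme are very large there. The subsets become finer from one ascent to the next, while their capacity stays bounded from below. They disappear from the limit function but leave a measure in the multiplier. Since $\Phi$ has only a finite amount of energy to lose, the ascents must be almost reversible. Once such a trajectory is found, $f$ is obtained by interpolation.

We now discuss related work. The smoothing and reweighting go back to Ito and Kunisch [12]. The gap between (1.3) and (1.4) already appears for the unconstrained problem of Antil and Wachsmuth [1, Theorems 5.7 and 7.8]. Both [1] and [14] attribute it to the lack of strong convergence. To our knowledge, it has not been decided before whether it actually occurs. In finite dimensions, accumulation points of comparable reweighting methods are stationary [15]. Tao [18] recently constructed non-convergent runs of a different smoothing method, in which all cluster points are stationary in a lifted sense.

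The extra measure in our example is a "strange term" in the sense of Cioranescu and Murat [9]; see [5, 10] for fractional operators. Harder and G. Wachsmuth [11] used this effect to study limiting normal cones. Lentz [13] used fractional capacitary measures to refine the optimality condition of [1]. In our setting the holes cannot simply be prescribed, since a descent method has to create and remove them infinitely often. Prescribing iterates and then interpolating an objective is an established technique, see [4, 7]. Our interpolation lemma adapts the extension method of Azagra, Le Gruyer and Mudarra [2].

Section 2 collects facts on fractional Sobolev spaces. Section 3 recalls the scheme and proves the positive results. The trajectory is constructed in Section 4 and the objective in Section 5.

### Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $z_+:=\max(z,0)$. Functions on $\Omega$ are regarded as constant in time where needed. For a compact set $F$, let $F_r:=\{x:\operatorname{dist}(x,F)<r\}$. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

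## 2. Fractional Sobolev spaces

As in [14, Section 2], $W$ is one of the spaces $H^s(\Omega)$, $H_0^s(\Omega)$, $\tilde H^s(\Omega)$ and $\mathbb H^s(\Omega)$. It embeds compactly into $L^2(\Omega)$, and into $C(\bar\Omega)$ if $2s>d$. It is stable under truncation, and its inner product has the form
$$(v,z)_W=\frac12\int_\Omega\int_\Omega(v(x)-v(y))(z(x)-z(y))J(x,y)\,dy\,dx+\int_\Omega\kappa vz\,dx\tag{2.1}$$
with $\kappa\ge0$ and a symmetric kernel $J\ge0$. For $H^s(\Omega)$ we have $\kappa=1$ and $J=c_{d,s}|x-y|^{-d-2s}$.

In all four cases,
$$\int_\Omega J(x,y)\,dy=\infty\qquad\text{for all }x\in\Omega.\tag{2.2}$$
Indeed, the first three spaces have the same kernel. For the spectral space $\mathbb H^s(\Omega)$, the kernel is a positive multiple of $\int_0^\infty p^\Omega_t(x,y)t^{-1-s}dt$, see [6], and the mass of the Dirichlet heat kernel $p_t^\Omega(x,\cdot)$ tends to $1$ as $t\to0$.

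Define $A:W\to W^*$ by $\langle Av,z\rangle=(v,z)_W$. From (2.1) we have $(z,z_+)_W\ge\|z_+\|_W^2$, which gives a comparison principle.

**Lemma 2.1.** *Let $0\le a\in L^\infty(\Omega)$ and $v,w\in W$. If $\langle Av+av,z\rangle\le\langle Aw+aw,z\rangle$ for $z=(v-w)_+$, then $v\le w$.*

*Proof.* We have $\|z\|_W^2\le(v-w,z)_W+(a(v-w),z)\le0$. ∎

For the rest of this section let $W=H^s(\Omega)$, so that $A1=1$. The *capacitary potential* $e_E$ of an open set $E\subset\Omega$ is the minimizer of $\|e\|_W$ subject to $e\ge1$ a.e. on $E$. Truncation and the variational inequality give
$$0\le e_E\le1,\qquad Ae_E\ge0,\qquad(e_E,z)_W=0\ \text{ if }z=0\text{ on }E.\tag{2.3}$$
For $E'\subset E$ it follows that $(e_{E'},e_E)_W=(e_{E'},1)_W=\int e_{E'}$. Hence
$$\|e_E\|_W^2=\int_\Omega e_E\,dx,\qquad\|e_E-e_{E'}\|_W^2=\int_\Omega(e_E-e_{E'})\,dx.$$
Thus, for compact $F\subset\Omega$, the potentials $e_{F_r}$ converge in $W$ as $r\searrow0$. We call the limit $e_F$.

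**Lemma 2.2.** *Let $W=H^s(\Omega)$. Put $g(t)=t^{2s-d}$ if $2s<d$, and $g(t)=\log(2\operatorname{diam}\Omega/t)$ if $2s=d$. Then $A^{-1}$ has an integral kernel comparable to $g(|x-y|)$ on $\Omega\times\Omega$.*

*Proof.* The set $\bar\Omega$ with Lebesgue measure is a $d$-set. By [8, Theorem 1.1], the heat kernel of the double integral in (2.1), with domain $H^s(\Omega)$, satisfies
$$p_t(x,y)\asymp\min\big(t^{-d/(2s)},\,t|x-y|^{-d-2s}\big)\qquad(0<t\le1).$$
The semigroup property gives $p_t\le C$ for $t\ge1$. The kernel of $A^{-1}$ is $\int_0^\infty e^{-t}p_t\,dt$, and integration proves the claim. ∎

## 3. Iterative scheme

### 3.1. Weak limit points

The following are the assumptions on $f$ in [14].

**Assumption 3.1.** *The function $f:U\to\mathbb R$ is weakly sequentially lower semicontinuous, has a continuous affine minorant, and is continuously Fréchet differentiable. Its derivative is Lipschitz continuous on bounded sets and completely continuous, that is, $u_k\rightharpoonup u$ implies $f'(u_k)\to f'(u)$.*

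**Algorithm 1** ([14]). Choose $b>1$, $L>0$, positive numbers $\epsilon_k\searrow0$ and $(u_0,w_0)\in K$. Given $(u_k,w_k)$, put
$$a_k:=\max(\epsilon_k,w_k)^{p-2}.$$
Let $L_k$ be the smallest of the numbers $L,Lb,Lb^2,\dots$ for which the solution $(u_{k+1},w_{k+1})$ of
$$\min_{(u,w)\in K}\ f'(u_k)u+\frac\alpha2\|u\|_U^2+\frac{L_k}2\|u-u_k\|_U^2+\frac\beta2\|w\|_W^2+\frac{\gamma p}2\int_\Omega a_kw^2\,dx\tag{3.1}$$
satisfies
$$f(u_{k+1})\le f(u_k)+f'(u_k)(u_{k+1}-u_k)+L_k\|u_{k+1}-u_k\|_U^2.\tag{3.2}$$

Here we dropped additive constants from the subproblem. In the notation of [14], $pa_k=2\psi_{\epsilon_k}'(w_k^2)$.

**Lemma 3.2** ([14, Lemmas 5.4, 5.5, 5.10–5.12]). *Under Assumption 3.1, the following holds.*

*(i) The sequences $(u_k,w_k)$ and $(L_k)$ are bounded, and $(u_{k+1}-u_k,w_{k+1}-w_k)\to0$ in $U\times W$.*

*(ii) The constraints $w-u\ge0$ and $w+u\ge0$ in (3.1) have Lagrange multipliers $\mu_k^1,\mu_k^2\le0$ that satisfy complementarity and are bounded in $U$.*

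*(iii) If $(u_{k_n},w_{k_n})\rightharpoonup(\bar u,\bar w)$, then $u_{k_n}\to\bar u$ in $U$ and $\int a_{k_n}w_{k_n+1}^2\to\int\bar w^p$.*

The next lemma makes explicit a computation in the proof of [14, Theorem 5.13].

**Lemma 3.3.** *Let Assumption 3.1 hold and let $(u_{k_n},w_{k_n})\rightharpoonup(\bar u,\bar w)$. All multipliers satisfying (1.2) obey*
$$\gamma\Big(\langle\bar\lambda,\bar w\rangle-p\int_\Omega\bar w^p\,dx\Big)=-\frac{d}{dt}\Phi(t\bar u,t\bar w)\Big|_{t=1}=\beta\lim_{n\to\infty}\|w_{k_n}-\bar w\|_W^2.$$

*Proof.* Testing (1.2) with $(\bar u,\bar w)$ gives the first equality. Test the multiplier rule of (3.1) with $(u_{k+1},w_{k+1})$ and pass to the limit by Lemma 3.2. This yields
$$f'(\bar u)\bar u+\alpha\|\bar u\|_U^2+\beta\lim_n\|w_{k_n}\|_W^2+\gamma p\int_\Omega\bar w^p\,dx=0,$$
and the second equality follows. ∎

From now on we assume $\beta=\gamma p=1$ in all proofs. This is no restriction. Measure $u$, $w$ and $\epsilon_k$ in units of $c_*=(\gamma p/\beta)^{1/(2-p)}$ and divide the objective by $\beta c_*^2$. Then runs of Algorithm 1 correspond to runs of the normalized problem with parameters $\alpha/\beta$ and $L/\beta$.

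With $h_{k+1}:=-\int_I(\mu_k^1+\mu_k^2)\,dt$, the multiplier rule of (3.1) gives
$$Aw_{k+1}+a_kw_{k+1}=h_{k+1},\qquad w_{k+1}\ge0,\qquad h_{k+1}\ge0,\tag{3.3}$$
and $(h_k)$ is bounded in $L^2(\Omega)$.

### 3.2. Strong convergence

Because $h_k\ge0$, a weakly convergent sequence of iterates is almost increasing, in the following sense.

**Lemma 3.4.** *Let Assumption 3.1 hold, and suppose that the whole sequence $(w_k)$ converges weakly in $W$. Then there are $j_n\to\infty$ and $v_n\in W$ such that $\|w_{j_n}-v_n\|_W\to0$ and $v_n\le w_k$ for all $k\ge j_n$.*

*Proof.* Put $J_n=\min(J,n)$ and $\kappa_n(x)=\int_\Omega J_n(x,y)\,dy$. Let $\mathcal K_n$ be the integral operator with kernel $J_n$. The form
$$\mathcal B(v,z):=(v,z)_W+(\mathcal K_nv,z)$$
is of type (2.1), with kernel $J-J_n$ and weight $\kappa+\kappa_n$. Therefore
$$\mathcal B(z,z_+)\ge\mathcal B(z_+,z_+)\ge\max\Big(\|z_+\|_W^2,\int_\Omega\kappa_nz_+^2\,dx\Big).\tag{3.4}$$

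Since $(w_k)$ converges in $L^2(\Omega)$, there is $j=j_n\ge n$ such that
$$\mathcal K_nw_k\ge q:=\mathcal K_nw_j-1\qquad\text{for all }k\ge j.$$
By the direct method, there is a minimizer $v=v_n$ of
$$\tfrac12\mathcal B(v,v)+\tfrac1p\int_\Omega v^p\,dx-(q,v)\qquad\text{subject to }v\in W,\ 0\le v\le w_j.$$

We show $v\le w_k$ by induction on $k\ge j$. Suppose it holds for $k$, and let $z=(v-w_{k+1})_+\le v$. The functions $v-tz$, $0<t<1$, are admissible. Minimality and the concavity of $t\mapsto t^p$ give
$$\mathcal B(v,z)+\int_{\{v>0\}}v^{p-1}z\,dx\le(q,z).$$
By (3.3), we also have $\mathcal B(w_{k+1},z)+(a_kw_{k+1},z)\ge(q,z)$. On $\{z>0\}$ the induction hypothesis gives $a_kw_{k+1}\le v^{p-1}$. Hence $\mathcal B(v-w_{k+1},z)\le0$, and $z=0$ by (3.4).

Now let $z_n=w_j-v\ge0$. Comparing $v$ with the competitor $w_j$ and using $Aw_j\le h_j$, we obtain
$$\tfrac12\mathcal B(z_n,z_n)\le(w_j,z_n)_W+\int_\Omega z_n\,dx+\tfrac1p\int_\Omega z_n^p\,dx\le C\big(\|z_n\|+\|z_n\|^p\big).\tag{3.5}$$
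The right-hand side is bounded because $z_n\le w_{j_n}$. So for every $R>0$, (3.4) gives
$$\|z_n\|^2\le\frac CR+\int_{\{\kappa_n\le R\}}w_{j_n}^2\,dx.$$
By (2.2), the measure of $\{\kappa_n\le R\}$ tends to zero. Since $(w_{j_n})$ converges in $L^2(\Omega)$, it follows that $\|z_n\|\to0$. Then (3.4) and (3.5) give $\|z_n\|_W\to0$. ∎

**Theorem 3.5.** *Let Assumption 3.1 hold and let $W$ be any of the four spaces of Section 2. Suppose that $2s>d$, or that the whole sequence $(w_k)$ converges weakly. Then every weakly convergent subsequence of $(u_k,w_k)$ converges strongly, and its limit satisfies (1.3).*

*Proof.* By Lemmas 3.2 and 3.3, it suffices to prove strong convergence of the second component.

Let $2s>d$. As in [1, Lemma 5.9], test the equation for $w_k$ with $\min(nw_k,1)$ and let $n\to\infty$. This gives $\|a_{k-1}w_k\|_{L^1}\le\|h_k\|_{L^1}$. A subsequence with weak limit $\bar w$ converges uniformly, so along it
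$$(w_k,w_k-\bar w)_W=(h_k-a_{k-1}w_k,w_k-\bar w)\to0.$$
This implies strong convergence.

Now let $w_k\rightharpoonup\bar w$, and take $v_n$ from Lemma 3.4. For $k\ge j_n$, test $Aw_k\le h_k$ with $w_k-v_n\ge0$. We obtain
$$\limsup_{k\to\infty}\|w_k\|_W^2\le(\bar w,v_n)_W+C\|\bar w-v_n\|.$$
Since $v_n\rightharpoonup\bar w$ in $W$, the right-hand side tends to $\|\bar w\|_W^2$. ∎

By Lemma 3.2(i) and Ostrowski's classical argument, the limit points of $(w_k)$ form a compact connected subset of $L^2(\Omega)$. Hence (1.3) can fail only if there is a continuum of them.

## 4. Construction of a trajectory

From now on $W=H^s(\Omega)$ and $2s\le d$. We first construct a sequence $(w_k,h_k)$ satisfying (3.3), without reference to any $f$. Fix $\theta$, and then $\eta\in(0,1)$ and $D$, such that
$$\frac{2s}{2-p}<\theta<\min\Big(2s,\frac s{1-p}\Big),\qquad2\theta(1-p+\eta)<d-D<2s.\tag{4.1}$$
This is possible since $0<p<1$. Note that $0\le d-2s<D<d$.

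### 4.1. Holes in a Cantor set

Start from a closed cube in $\Omega$, and repeatedly replace each cube by its $2^d$ corner cubes, scaled by the factor $2^{-d/D}<1/2$. Generation $i$ consists of $2^{di}$ cubes of diameter $\Delta_i\asymp2^{-di/D}$, at mutual distance at least $c\Delta_i$. Let $S$ be the limit set. Then
$$|S_t|\le Ct^{d-D}\qquad(0<t\le1),\tag{4.2}$$
and in particular $|S|=0$.

**Lemma 4.1.** *There is $c_1>0$ with the following property. For every sufficiently small $\ell>0$, there are a compact set $F\subset S$ with $S\subset F_\ell$ and a number $r_0\in(0,\ell)$ such that, for all $r\in(0,r_0]$,*
$$\int_\Omega e_{F_r}\,dx\ge c_1\qquad\text{and}\qquad e_{F_r}\le\tfrac14\ \text{ on }\Omega\setminus S_\ell.$$

*Proof.* Let $\Theta\ge1$, to be fixed below. The constants in this proof do not depend on $\Theta$ or $\ell$. Since $D>d-2s$, we can choose $n$ with $2\Delta_n<\ell$ and $g(\Delta_n)<N:=2^{dn}$. Let $i>n$ be minimal with $g(\Delta_i)\ge\Theta N$, and put $r_0=\Delta_i$. Then $g(r_0)\asymp\Theta N$.

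In each cube of generation $n$, select one cube of generation $i$. Let $F$ be the part of $S$ in the selected cubes. Clearly $S\subset F_\ell$.

For $j\ge i$, let $\nu_j$ be the normalized Lebesgue measure on the union of the cubes of generation $j$ that meet $F$. Put $V_j=A^{-1}\nu_j$. Counting cubes shows that every ball $B_t$ of radius $t$ satisfies
$$\nu_j(B_t)\le Ct^D+CN^{-1}\min\big(1,(t/r_0)^D\big).$$
We integrate this bound against $|g'(t)|\,dt\asymp t^{2s-d-1}dt$ and use Lemma 2.2. This gives
$$V_j\le C+Cg(r_0)/N\le C\Theta\qquad\text{on }\Omega.$$
At points outside $S_\ell$ only radii $t\ge\Delta_n$ contribute, so there $V_i\le C+Cg(\Delta_n)/N\le C$. On $F_{r_0}$, the nearest selected cube alone gives $V_i\ge cg(2r_0)/N\ge c\Theta$.

The function $(e_{F_r}-V_i/(c\Theta))_+$ vanishes on $F_r$. By (2.3) and Lemma 2.1, $e_{F_r}\le V_i/(c\Theta)$. We fix $\Theta$ so large that this bound is at most $1/4$ outside $S_\ell$.

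Finally, choose $j$ with $\Delta_j<r$. Since $Ae_{F_r}\ge0$,
$$1=\int e_{F_r}\,d\nu_j=(e_{F_r},V_j)_W\le C\Theta\,(e_{F_r},1)_W=C\Theta\int_\Omega e_{F_r}\,dx.\qquad∎$$

We restrict $\ell$ to a null sequence along which the corresponding potentials $e_F$ converge weakly in $W$, and hence in $L^2(\Omega)$. Their limit $\bar e$ satisfies
$$0\le\bar e\le\tfrac14,\qquad\int_\Omega\bar e\,dx\ge c_1,\qquad A\bar e\ge0.\tag{4.3}$$
By (2.3), $(\bar e,z)_W=0$ whenever $z$ vanishes near $S$. So $A\bar e$ is a non-negative measure supported on $S$, of mass at least $c_1$.

### 4.2. Profiles

Fix a number $M\ge2$. Constants may now depend on $M$, but not on $\ell$, $F$ or the parameters introduced below. Note that $c_1$ and $\bar e$ do not depend on $M$.

Let $\tilde\rho_F\asymp\operatorname{dist}(\cdot,F)$ be the regularized distance [17, Chapter VI, §2]. It is smooth outside $F$ and satisfies $|\nabla^i\tilde\rho_F|\le C\tilde\rho_F^{1-i}$ for $i=1,2$, with constants depending only on $d$. Let $\chi_\ell$ be a smooth cut-off function that equals $1$ on $S_\ell$, is supported in $S_{2\ell}$, and satisfies $|\nabla^i\chi_\ell|\le C\ell^{-i}$.

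Fix a small $\ell_0$ with $\overline{S_{2\ell_0}}\subset\Omega$. For $\ell\le\ell_0$ and the corresponding set $F$, define
$$\rho_S=\chi_{\ell_0}\tilde\rho_S+1-\chi_{\ell_0},\qquad\rho_F=\chi_\ell\tilde\rho_F+(1-\chi_\ell)\rho_S.$$
Let $\rho$ be either of these functions. For small $\ell_0$ it takes values in $[0,1]$, and it equals $1$ on $\omega:=\Omega\setminus S_{2\ell_0}$. Since $S\subset F_\ell$, it is comparable on $\Omega$ to the distance from $S$ or $F$, respectively. It is Lipschitz continuous, and $|\nabla^i\rho|\le C\rho^{1-i}$ for $i=1,2$ where $\rho>0$.

Let $\Gamma$ be smooth and convex with $\Gamma(t)=\max(1,t)$ for $|t-1|\ge1/2$. For a constant $c_0\in(0,1/2]$ and a *level* $m\in(0,M]$, put
$$\phi_0=c_0\rho^\theta,\qquad\phi_m=m\,\Gamma(\phi_0/m).$$
These profiles satisfy
$$\begin{gathered}\max(m,\phi_0)\le\phi_m\le\tfrac32\max(m,\phi_0),\qquad0\le\partial_m\phi_m\le1,\\ \phi_m\le2\phi_{m/2},\qquad\phi_m=m\ \text{ on }\{\phi_0\le m/2\}.\end{gathered}\tag{4.4}$$
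In particular, $\phi_m\equiv m$ for $m\ge1$, and $\phi_m\le M$ always. We write $\phi^S_m$ or $\phi^F_m$ to indicate the choice of $\rho$. The two agree for $m\ge C\ell^\theta$, since then both equal $m$ on $S_{2\ell}$.

**Lemma 4.2.** *The constant $c_0$ can be chosen such that, for both kinds of profiles and all $m\in(0,M]$:*

*(i) $A\phi_m\ge-\frac18\phi_m^{p-1}$ and $|A\phi_m|\le C\phi_m^{1-2s/\theta}\le C\phi_m^{p-1}$;*

*(ii) $|A\partial_m\phi_m|\le C\phi_m^{p-2}$;*

*(iii) $\|\phi_m^{p-2}\|\le Cm^{\eta-1}$, and $\|\phi_0^{p-1}\|_{L^2(\{\phi_0\le t\})}\le Ct^\eta$ for all $t>0$.*

*Proof.* For $m\ge2c_0$ we have $\phi_m\equiv m$, and (i) and (ii) are clear. Let $m<2c_0$ and put
$$\hat\rho=\max\big(\rho,(m/c_0)^{1/\theta}\big).$$
With constants independent of $c_0$, this function is bounded and Lipschitz continuous, and $\phi_m\asymp c_0\hat\rho^\theta$.

Let $(\zeta,\vartheta)$ be $(\phi_m/c_0,\theta)$ or $(\partial_m\phi_m,0)$. Then $\zeta$ is smooth, constant outside $S_{2\ell_0}$, and $|\nabla^i\zeta|\le C\hat\rho^{\vartheta-i}$ for $i=0,1,2$. We have
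$$A\zeta(x)=\zeta(x)+c_{d,s}\,\mathrm{p.v.}\!\int_\Omega\frac{\zeta(x)-\zeta(y)}{|x-y|^{d+2s}}\,dy.$$
Split the integral at $|x-y|=c\hat\rho(x)$. For small $c$, the inner ball lies in $\Omega$ or $\zeta$ is constant on it, and $\hat\rho\asymp\hat\rho(x)$ there. On this ball we use Taylor's formula. Outside it we use $|\zeta(x)|+|\zeta(y)|\le C|x-y|^\vartheta$ and $\vartheta<2s$. The result is
$$|A\zeta|\le C\hat\rho^{\vartheta-2s}.$$
Since $\theta-2s>\theta(p-1)$ by (4.1), we get
$$|A\phi_m|\le Cc_0\hat\rho^{\theta-2s}\le Cc_0^{2-p}\phi_m^{p-1}.$$
This proves (i) for small $c_0$. Statement (ii) follows from $2s<\theta(2-p)$.

By (4.1), (4.2) and $\phi_0\ge c\operatorname{dist}(\cdot,S)^\theta$, we have $\|\phi_0^{p-1-\eta}\|\le C$. Together with $\phi_m^{p-2}\le m^{\eta-1}\phi_0^{p-1-\eta}$, this gives (iii). ∎

The trajectory will move back and forth near the curve
$$\bar w_m:=\phi_m^S-m\bar e,\qquad\bar h_m:=A\phi_m^S+\bar w_m^{p-1}\qquad(0<m\le M).$$
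By (4.3), $\bar w_m\ge\frac34\phi_m^S$. Differentiating in $m$ and using Lemma 4.2, we find
$$\|\bar w_m-\bar w_{m'}\|+\|\bar h_m-\bar h_{m'}\|\le C\,|m^\eta-(m')^\eta|.\tag{4.5}$$
The same estimate holds for the curves $m\mapsto(\phi_m,A\phi_m+\phi_m^{p-1})$.

### 4.3. A single step

In the next lemma, (i) and (ii) show that a non-negative force can keep the iterate above a given profile with holes. Statement (iii) shows that deep holes cannot close in a bounded number of steps.

**Lemma 4.3.** *Let $\phi_m=\phi_m^F$ and $0<\tau\le m\le M$. Let $e=0$ or $e=e_{F_r}$ with $r\le r_0$, and put $v=\phi_m-me$. Suppose that $w\in W$ satisfies*
$$\max(v/24,\ \phi_\tau/4)\le w\le2\phi_m.\tag{4.6}$$
*Then there are $w'\in W$ and $0\le h'\in L^2(\Omega)$ with $Aw'+w^{p-2}w'=h'$ and the following properties.*

*(i) $\max(v,\phi_\tau/4)\le w'\le\phi_m$.*

*(ii) $h'\le C\phi_\tau^{p-1}$ on $\Omega$, and $h'=A\phi_m+w^{p-2}v$ on $\{v\ge\phi_m/2\}$. The complement of this set lies in $S_\ell\cap\{\phi_0<2m\}$.*

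*(iii) If $w\le\Lambda\phi_\tau$, then $w'\le\Lambda'\phi_\tau$, where $\Lambda'$ depends only on $\Lambda$ and the fixed data, and not on $\tau$.*

*Proof.* Put $a=w^{p-2}$. By (4.6), $\frac14\phi_m^{p-2}\le a\le16\phi_\tau^{p-2}$. By Lemma 4.2, there is a constant $C_0$ with $A\phi_\tau+a\phi_\tau\le C_0\phi_\tau^{p-1}$. Let $w'$ solve
$$Aw'+aw'=h':=(A\phi_m+av)_++C_0\phi_\tau^{p-2}(\phi_\tau/2-w')_+.\tag{4.7}$$
This is the Euler equation of a coercive, strictly convex functional, so it has a solution.

For (i) we apply Lemma 2.1 three times.

- Since $Ae\ge0$, we have $Av+av\le h'$. Hence $v\le w'$.
- On $\{w'<\phi_\tau/4\}$ we have $h'\ge\frac14C_0\phi_\tau^{p-1}\ge\frac14(A\phi_\tau+a\phi_\tau)$. Hence $\phi_\tau/4\le w'$.
- On $\{w'>\phi_m\}$ the last term in (4.7) vanishes. Since $A\phi_m+a\phi_m\ge0$ and $v\le\phi_m$, we have $h'\le A\phi_m+a\phi_m$ there. Hence $w'\le\phi_m$.

The bound in (ii) follows from $av\le24w^{p-1}\le C\phi_\tau^{p-1}$ and Lemma 4.2(i). Where $v\ge\phi_m/2$, we have $w'\ge\phi_\tau/2$ and $av\ge\frac18\phi_m^{p-1}\ge-A\phi_m$. This gives the formula for $h'$. Where $v<\phi_m/2$, we have $e>1/2$ and $\phi_m<2m$, which gives the inclusion.

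For (iii), note that $a\ge\Lambda^{p-2}\phi_\tau^{p-2}$. Since $1-2s/\theta>p-1$, Lemma 4.2(i) provides $t_0=t_0(\Lambda)>0$ such that
$$A\phi_\tau+a\phi_\tau\ge\tfrac12\Lambda^{p-2}\phi_\tau^{p-1}\qquad\text{on }\{\phi_\tau\le t_0\}.$$
Let $\Lambda'=\max(M/t_0,\,2C\Lambda^{2-p})$, with $C$ from (ii). Since $w'\le M$, the set $\{w'>\Lambda'\phi_\tau\}$ lies in $\{\phi_\tau\le t_0\}$. There $h'\le\Lambda'(A\phi_\tau+a\phi_\tau)$, and Lemma 2.1 applies. ∎

### 4.4. Cycles

Given functions $w_k,h_k$ and levels $m_k$, we write
$$y_k:=(w_k,h_k,m_k^\eta)\in Y:=L^2(\Omega)^2\times\mathbb R,\qquad\delta_k:=\|w_k-\bar w_{m_k}\|+\|h_k-\bar h_{m_k}\|.$$

**Lemma 4.4.** *For every sequence $\epsilon_k\searrow0$ there are a sequence $(w_k,h_k)$ satisfying (3.3) with $w_0\equiv1$, levels $m_k\in(0,M]$ and a set $P\subset\mathbb N$ with the following properties. We have $w_k\ge c_0/2$ on $\omega$ for all $k$, $m_k=M$ for infinitely many $k\in P$, and*
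$$\sum_{k\in P}\big(\delta_k^2+\|y_{k+1}-y_k\|_Y^2\big)+\sum_{k\notin P}\|y_{k+1}-y_k\|_Y<\infty.\tag{4.8}$$

*Proof.* *Step 1: definition.* We concatenate cycles $n=0,1,2,\dots$. With $\underline m=2^{-n}$, cycle $n$ leads from $\phi^S_{\underline m}$ to $\phi^S_{\underline m/2}$. Its parameters are chosen in the following order, and Step 4 specifies how large or small they must be:

- an integer $N\ge M/\underline m$;
- a number $\ell$, with its set $F$, such that $\phi_m:=\phi_m^F$ equals $\phi_m^S$ for $m\ge\underline m/2$;
- a radius $r\le r_0$;
- a power of two $m_*\le\underline m/2$ such that $\{\phi_0<m_*\}\subset F_r$;
- a power of two $\tau\le m_*/2$.

The cycle begins by resting at level $\underline m$, for at least one step and until $\epsilon_k\le\tau/4$. That is, we put $w_{k+1}=w_k$ and $h_{k+1}=Aw_k+a_kw_k$. For $n=0$ this force is positive because $w_k\equiv1$, and we set $h_0=h_1$. For $n\ge1$ the previous cycle ensures $\epsilon_k\le\underline m$, so $h_{k+1}=A\phi_{\underline m}+\phi_{\underline m}^{p-1}\ge0$.

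Afterwards, $(w_{k+1},h_{k+1})$ is obtained from $w_k$ by Lemma 4.3, with $m=m_{k+1}$ and $e$ as in the table. We write $v_{k+1}=\phi_{m_{k+1}}-m_{k+1}e$.

| Phase | $e$ | Levels |
|---|---|---|
| 1 | $0$ | halve from $\underline m$ down to $\tau$ |
| 2 | $e_{F_r}$ | jump to $m_*$ in one step, then double up to $\underline m$ |
| 3 | $e_{F_r}$ | $N$ equal steps up to $M$, then $N$ equal steps back to $\underline m$ |
| 4 | $e_{F_r}$ | halve down to $\tau$ |
| 5 | $0$ | one step at level $\tau$, then double up to $\underline m/2$ |

In all five phases $w_k\ge\tau/4\ge\epsilon_k$. Thus $a_k=w_k^{p-2}$, and (3.3) holds. In phases 1 and 5, Lemma 4.3(i) gives $w_k=\phi_{m_k}$. On $\omega$ we always have $w_k\ge\frac34\phi_{m_k}\ge c_0/2$.

Let $P$ consist of those $k$ for which both $w_k$ and $w_{k+1}$ are produced in phase 3 of some cycle. Every cycle contributes an index $k\in P$ with $m_k=M$.

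*Step 2: verification of (4.6).* By induction, $\phi_\tau/4\le w_k\le\phi_{m_k}$. Since $m_{k+1}\ge m_k/2$, also $w_k\le2\phi_{m_{k+1}}$. It remains to show $v_{k+1}\le24w_k$.

On $\{\phi_0\ge m_{k+1}/4\}$, (4.4) gives $v_{k+1}\le6\phi_0\le24w_k$. On the complement we distinguish three cases.

- In the jump to $m_*$, we have $\phi_{m_*}=m_*$ and $e=1$ there, so $v_{k+1}=0$.
- In the first step of phase 5, $v_{k+1}=\phi_\tau\le4w_k$.
- In all other steps, $w_k\ge\phi_{m_k}-m_ke$ and $m_{k+1}\le2m_k$. Hence $v_{k+1}=m_{k+1}(1-e)\le2m_k(1-e)\le2w_k$.

*Step 3: indices outside $P$.* Let $(w_k,h_k)$ be produced in one of the five phases, and write $m=m_k$. The functions $w_{k-1}$, $v_k$ and $w_k$ differ from $\phi_m$ by at most $Cm$. On $\{v_k\ge\phi_m/2\}$ they are also comparable to $\phi_m$. Lemma 4.3(ii) and Lemma 4.2 therefore give
$$\|h_k-A\phi_m-\phi_m^{p-1}\|\le Cm\|\phi_m^{p-2}\|+C\|\phi_0^{p-1}\|_{L^2(\{\phi_0<2m\})}\le Cm^\eta.$$
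By the remark after (4.5), it follows that
$$\|y_{k+1}-y_k\|_Y\le C\max(m_k,m_{k+1})^\eta$$
in all cycles $n\ge1$.

For $k\notin P$, both levels are at most $2\underline m$. Repeated resting steps contribute nothing, and the remaining steps visit each dyadic range of levels a bounded number of times. So cycle $n\ge1$ contributes at most $C2^{-n\eta}$ to the second sum in (4.8), whatever its parameters are.

*Step 4: indices in $P$.* Phase 1 ends at $\phi_\tau$, and the number of steps in phases 2 and 3 does not depend on $\tau$. By Lemma 4.3(iii), there is $\Lambda$ independent of $\tau$ such that $w_k\le\Lambda\phi_\tau$ throughout these two phases.

Let $w_k$ be produced in phase 3 or in the last step of phase 2, and write $m=m_k$. Choose $r'\le r$ with $F_{r'}\subset\{\phi_0\le\tau/2\}$. On $F_{r'}$ we have $w_k\le\Lambda\tau$ and $\phi_m=m$. Hence
$$z:=(w_k-\phi_m+me_{F_{r'}}-\Lambda\tau)_+$$
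vanishes on $F_{r'}$. By (2.3),
$$\|z\|_W^2\le(w_k-\phi_m,z)_W=(h_k-a_{k-1}w_k-A\phi_m,z).$$
Outside $S_\ell$, the first factor on the right equals $a_{k-1}(v_k-w_k)\le0$. On $S_\ell$ it is at most $C\phi_0^{p-1}$, and $\phi_0\le C\ell^\theta$ there. Thus $\|z\|_W\le C\ell^{\theta\eta}$ by Lemma 4.2(iii), and
$$\phi_m-me_{F_r}=v_k\le w_k\le\phi_m-me_{F_{r'}}+\Lambda\tau+z.$$

Given $N$, choose $\ell$ with $\|e_F-\bar e\|+\ell^{\theta\eta}\le1/N$. Next choose $r$ with $\|e_{F_{r'}}-e_F\|\le1/N$ for all $r'\le r$. Then choose $m_*$, and finally $\tau\le1/(\Lambda N)$. We obtain
$$\|w_k-\bar w_{m_k}\|+\|v_k-\bar w_{m_k}\|\le C/N.$$

Now let $h_k$ be produced in phase 3. On $S_\ell$ we have $|h_k-\bar h_m|\le C\phi_0^{p-1}$, and this function has norm at most $C/N$ in $L^2(S_\ell)$. Outside $S_\ell$,
$$h_k-\bar h_m=w_{k-1}^{p-2}v_k-\bar w_m^{p-1},$$
and $w_{k-1}$, $v_k$, $\bar w_m$ take values in $[\underline m/2,M]$. Since $|m_k-m_{k-1}|\le M/N$, we conclude that $\delta_k\le C_n/N$. Here $C_n$ depends on $n$, but not on the parameters of the cycle.

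By (4.5), also $\|y_{k+1}-y_k\|_Y\le C_n/N$ for $k\in P$, with a larger $C_n$. So cycle $n$ contributes at most $4C_n^2/N$ to the first sum in (4.8). We take $N\ge2^nC_n^2$. ∎

The next lemma expresses that the cycles are almost reversible: along the trajectory, the forces $h_k$ behave like the gradient of a potential.

**Lemma 4.5.** *For the sequence of Lemma 4.4, $\delta_k\to0$ and $(y_k)$ is relatively compact in $Y$. There are real numbers $\Pi_k$ and a square-summable sequence $\sigma_k\ge\|y_{k+1}-y_k\|_Y$ such that, for all $j,k$,*
$$|\Pi_k-\Pi_j-(h_j,w_k-w_j)|\le C\big(\|y_k-y_j\|_Y^2+\Sigma_{jk}\big),\qquad\Sigma_{jk}:=\sum_{i=\min(j,k)}^{\max(j,k)}\sigma_i^2.\tag{4.9}$$

*Proof.* Define
$$\sigma_k^2=\|y_{k+1}-y_k\|_Y^2+\begin{cases}\delta_k^2,&k\in P,\\ \|y_{k+1}-y_k\|_Y,&k\notin P.\end{cases}$$
By (4.8), $\sum\sigma_k^2<\infty$.

If no index of $P$ lies between $j$ and $k$, endpoints included, then $\|y_k-y_j\|_Y\le\Sigma_{jk}$. Otherwise, let $i$ be the one closest to $j$. By (4.5),
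$$\delta_j\le\delta_i+C\|y_j-y_i\|_Y\le C(\sigma_i+\Sigma_{jk})\le C\Sigma_{jk}^{1/2}.$$
The same bound holds for $\delta_k$. Since $P$ is infinite, this shows $\delta_j\to0$. Relative compactness then follows from (4.5). In both cases,
$$(\delta_j+\delta_k)\|y_k-y_j\|_Y\le C\big(\|y_k-y_j\|_Y^2+\Sigma_{jk}\big).\tag{4.10}$$

Put
$$\Pi_k=\int_0^{m_k}(\bar h_m,\partial_m\bar w_m)\,dm+(\bar h_{m_k},w_k-\bar w_{m_k}).$$
Then $\Pi_k-\Pi_j-(h_j,w_k-w_j)$ equals
$$\int_{m_j}^{m_k}(\bar h_m-\bar h_{m_j},\partial_m\bar w_m)\,dm+(\bar h_{m_k}-\bar h_{m_j},w_k-\bar w_{m_k})+(\bar h_{m_j}-h_j,w_k-w_j).$$
Now (4.5) and (4.10) give (4.9). ∎

## 5. Construction of the objective

We need a $C^{1,1}$ extension theorem in which the derivative is completely continuous. As in [2], the proof reduces the problem to convex interpolation.

**Lemma 5.1.** *Let $(u_k)$ and $(G_k)$ be relatively compact sequences in $U$, and let $f_k\in\mathbb R$. Suppose that, for all $j,k$,*
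$$\|G_k-G_j\|_U\le C\|u_k-u_j\|_U,\qquad|f_k-f_j-(G_j,u_k-u_j)_U|\le C\|u_k-u_j\|_U^2.\tag{5.1}$$
*Then there is a bounded function $f$ satisfying Assumption 3.1, with globally Lipschitz continuous derivative, such that $f(u_k)=f_k$ and $f'(u_k)=G_k$ for all $k$.*

*Proof.* After scaling $f_k$ and $G_k$, we may assume $C=1/8$. Put
$$z_k=\tfrac12(u_k-G_k),\qquad q_k=\tfrac12(u_k+G_k),\qquad\varphi_k=\tfrac12f_k+\tfrac14\|u_k\|_U^2-\tfrac12\|q_k\|_U^2.$$
Then $\varphi_k-\varphi_j-(q_j,z_k-z_j)_U$ equals
$$\tfrac12\big[f_k-f_j-(G_j,u_k-u_j)_U\big]+\tfrac14\|u_k-u_j\|_U^2-\tfrac12\|q_k-q_j\|_U^2.$$
This is non-negative, since $-\frac1{16}+\frac14-\frac12(\frac9{16})^2>0$. So
$$\varphi(z):=\sup_k\big[\varphi_k+(q_k,z-z_k)_U\big]$$
is a convex Lipschitz function with $\varphi(z_k)=\varphi_k$ and $q_k\in\partial\varphi(z_k)$.

The closed convex hull $Z$ of all $u_k$ and $z_k$ is compact. For $\zeta\in\{0,\varphi\}$, let
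$$H_\zeta(u)=\max_{z\in Z}\big[(u,z)_U-\tfrac12\|z\|_U^2-\zeta(z)\big].$$
Since $Z$ is compact, $H_\zeta$ is weakly sequentially continuous. It is Fréchet differentiable, and $H'_\zeta(u)\in Z$ is the maximizer. This derivative is a proximal map, so by [3, Chapter 12],
$$\|H_\zeta'(u)-H_\zeta'(\tilde u)\|_U^2\le(H_\zeta'(u)-H_\zeta'(\tilde u),u-\tilde u)_U.$$
Hence $H_\zeta'$ is Lipschitz continuous. Since its range is relatively compact, the same inequality shows that it is completely continuous.

At $u_k$ the two maximizers are $u_k$ and $z_k$, because $u_k-z_k=q_k$. Therefore
$$H_0(u_k)=\tfrac12\|u_k\|_U^2,\qquad H_\varphi(u_k)=\tfrac14\|u_k\|_U^2-\tfrac12f_k.$$
So $H_0-2H_\varphi$ has value $f_k$ and derivative $G_k$ at $u_k$. By (5.1), $(f_k)$ is bounded. We compose $H_0-2H_\varphi$ with a function in $C_c^\infty(\mathbb R)$ that is the identity on an open interval containing all $f_k$. The result has all the stated properties. ∎

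We now use the time variable. On $I_1=(0,T/2)$ the constraint will be active and transmit the force $h_k$. On $I_2=(T/2,T)$ the control will record the position along the trajectory. For $h\in L^2(\Omega)$, let $\hat h:=\frac2T1_{I_1}h\in U$.

**Lemma 5.2.** *Let $\alpha,L>0$, and let $(w_k,h_k)$ be the sequence of Lemma 4.4. There are a bounded function $f$ satisfying Assumption 3.1, with globally Lipschitz continuous derivative, and a relatively compact sequence $(u_k)$ in $U$ such that Algorithm 1 generates $(u_k,w_k)$ with $L_k=L$ for all $k$. Moreover, $f'(u_k)+\alpha u_k+\hat h_k\to0$ in $U$.*

*Proof.* Replacing $\sigma_k$ by $\sup_i2^{-|i-k|}\sigma_i$ preserves square-summability, so we may assume $\sigma_{k+1}\le2\sigma_k$. The points
$$\xi_k=\big(y_k,(\sigma_0,\dots,\sigma_{k-1},0,0,\dots)\big)\in\mathcal H:=Y\times\ell^2$$
form a relatively compact set. They satisfy
$$\|\xi_k-\xi_j\|_{\mathcal H}^2\asymp\|y_k-y_j\|_Y^2+\Sigma_{jk}\quad(j\ne k),\qquad\|\xi_{k+1}-\xi_k\|_{\mathcal H}\le2\sigma_k.\tag{5.2}$$

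We encode these points by bounded functions, using Schoenberg's Gaussian kernel [16]. Regard $I_2$ with normalized Lebesgue measure as a probability space. Take independent random variables $X_0,X_1,\dots$ on it, with $X_0$ uniform on $(0,2\pi)$ and the others standard normal. For $\xi\in\mathcal H$ with coordinates $\xi^i$ in an orthonormal basis, put
$$\Xi(\xi)=\cos\Big(X_0+\sum_{i\ge1}\xi^iX_i\Big).$$
Then $|\Xi|\le1$ and $\mathbb E|\Xi(\xi)-\Xi(\xi')|^2=1-\exp(-\|\xi-\xi'\|_{\mathcal H}^2/2)$. Define
$$u_k(t,x)=\begin{cases}w_k(x),&t\in I_1,\\ \frac{c_0}2\,1_\omega(x)\,\Xi(\xi_k)(t),&t\in I_2.\end{cases}$$
Then $(u_k,w_k)\in K$. Since $(\xi_k)$ is bounded, $\|u_k-u_j\|_U\asymp\|\xi_k-\xi_j\|_{\mathcal H}$. In particular, $(u_k)$ is relatively compact.

Put
$$G_k=-\hat h_{k+1}-\alpha u_{k+1}-L(u_{k+1}-u_k),\qquad\tilde f_k=-\Pi_k-\tfrac\alpha2\|u_k\|_U^2.$$
The sequence $(G_k)$ is relatively compact, and
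$$\|G_k+\alpha u_k+\hat h_k\|_U\le C\sigma_k.\tag{5.3}$$
By (5.2), $\sigma_j+\sigma_k\le C\|u_k-u_j\|_U$ for $j\ne k$. So (5.3) gives the first inequality in (5.1). Moreover,
$$\begin{aligned}\tilde f_k-\tilde f_j-(G_j,u_k-u_j)_U={}&-\big[\Pi_k-\Pi_j-(h_j,w_k-w_j)\big]-\tfrac\alpha2\|u_k-u_j\|_U^2\\&-(G_j+\alpha u_j+\hat h_j,u_k-u_j)_U.\end{aligned}$$
By (4.9), (5.2) and (5.3), the second inequality in (5.1) holds for $\tilde f_k$.

In particular, $R_i:=\tilde f_{i+1}-\tilde f_i-(G_i,u_{i+1}-u_i)_U$ satisfies $|R_i|\le C\sigma_i^2$. Hence the corrected values $f_k:=\tilde f_k-\sum_{i<k}R_i$ also satisfy (5.1), and
$$f_{k+1}=f_k+(G_k,u_{k+1}-u_k)_U.\tag{5.4}$$

Let $f$ be given by Lemma 5.1, and consider (3.1) with $L_k=L$. Let $(v,z)\in K$. By (3.3) and the definition of $G_k$, the derivative of its objective at $(u_{k+1},w_{k+1})$ in the direction of $(v,z)-(u_{k+1},w_{k+1})$ is
$$-(\hat h_{k+1},v-u_{k+1})_U+(h_{k+1},z-w_{k+1})=(\hat h_{k+1},z-v)_U\ge0.$$
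By strict convexity, $(u_{k+1},w_{k+1})$ is the solution of (3.1). By (5.4), it passes the test (3.2), so the algorithm accepts $L_k=L$. The last claim follows from (5.3). ∎

We can now state the main result, for general $\beta$ and $\gamma$.

**Theorem 5.3.** *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $s\in(0,1)$ with $2s\le d$, and $W=H^s(\Omega)$. Let $p\in(0,1)$, $T,\alpha,\beta,\gamma,L>0$, $b>1$, a sequence $\epsilon_k\searrow0$ and a number $R>1$ be given.*

*Then there are a bounded function $f$ satisfying Assumption 3.1, with globally Lipschitz continuous derivative, and a starting point in $K$ such that the iterates of Algorithm 1 have a weak limit point $(\bar u,\bar w)$ with the following properties.*

*(i) The function $\bar w$ is bounded and bounded away from zero.*

*(ii) The multipliers in (1.2) are unique, and $\bar\lambda=p\bar w^{p-1}+\nu$, where $\nu\ne0$ is a non-negative measure supported on a compact set of Lebesgue measure zero.*

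*(iii) $\langle\bar\lambda,\bar w\rangle\ge R\,p\int_\Omega\bar w^p\,dx>0$.*

*In particular, $-(\bar u,\bar w)$ is a feasible descent direction of $\Phi$ at $(\bar u,\bar w)$, and no subsequence of the iterates converges strongly to this point.*

*Proof.* Properties (i)–(iii) are invariant under the scaling of Section 3.1, so let $\beta=\gamma p=1$. Choose $M\ge2$ with $\frac34c_1M^{2-p}\ge R|\Omega|$, and apply Lemmas 4.4 and 5.2.

Consider the indices with $m_k=M$. Since $\delta_k\to0$ and $(w_k)$ is bounded in $W$, along a subsequence of them we have
$$u_k\to\bar u,\qquad w_k\rightharpoonup\bar w:=M(1-\bar e),\qquad h_k\to h:=M+\bar w^{p-1}.$$
By (4.3), $\frac34M\le\bar w\le M$, which is (i).

By Lemma 5.2, $f'(\bar u)+\alpha\bar u=-\hat h$. So (1.2) with $z=0$ reads $\bar\mu^2-\bar\mu^1=\hat h\ge0$. Since $\bar w>0$, complementarity gives $\bar\mu^1\bar\mu^2=0$ a.e. Hence $\bar\mu^1=-\hat h$ and $\bar\mu^2=0$. Now (1.2) with $v=0$ gives
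$$\bar\lambda=p(h-A\bar w)=p\bar w^{p-1}+pM\,A\bar e.$$
This is (ii), with the measure $\nu=pMA\bar e$ supported on $S$.

Finally, by (4.3),
$$\langle\nu,\bar w\rangle=pM^2\langle A\bar e,1-\bar e\rangle\ge\tfrac34pM^2c_1\ge RpM^p|\Omega|\ge Rp\int_\Omega\bar w^p\,dx.$$
This proves (iii). The last statement follows from Lemma 3.3. ∎

Together with Theorem 3.5, this determines when the convergence theorem of [14] can be sharpened in $H^s(\Omega)$.

**Corollary 5.4.** *Let $W=H^s(\Omega)$, and fix the parameters of problem (1.1) and of Algorithm 1, including the smoothing sequence. The identity (1.3) holds at every weak limit point, for every starting point and every $f$ satisfying Assumption 3.1, if and only if $d=1$ and $s>1/2$.*

In our example the resting states $\phi^S_{2^{-n}}$ converge strongly, so the same run also has a limit point that satisfies (1.3). We do not know whether every run has such a limit point, or whether (1.4) can be strict for convex $f$.
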